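# A Second-Order Slow SDE for the Quadratic Synchronization Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Local SGD, $K$ workers take $H$ steps between parameter averagings. Gu et al. (2024) proposed the Quadratic Synchronization Rule (QSR), $H=(\alpha/\eta)^2$. For a constant learning rate $\eta$ and a small $\alpha$ exceeding every power of $\eta$, they showed that a Slow SDE on the manifold of minimizers tracks the algorithm with weak error $O(\alpha^2)$. We construct a corrected Slow SDE, whose coefficients are averaged over the spread of the workers, and prove that its weak error is $O(\eta+\alpha^4)$. The assumptions on the loss and the test function are unchanged, and $\alpha$ may be arbitrarily small. The bound extends to general learning rate and synchronization schedules, with a constant independent of $K$. We also prove that the rate is optimal among all time-homogeneous SDEs on the manifold with uniformly smooth coefficients. If the noise is nondegenerate along the manifold, the bound persists for exponentially many steps.

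## 1 Introduction

Local SGD saves communication by letting workers train separately and averaging their parameters only occasionally (Stich, 2019). The synchronization period also affects which minimizer is found, and hence the test accuracy (Lin et al., 2020).

The main tool for studying this effect is the *Slow SDE*, which describes the motion along a manifold of minimizers over $O(\eta^{-2})$ steps. Li et al. (2022) derived it for SGD from the work of Katzenberger (1991). Gu et al. (2023) treated Local SGD with $H\sim\eta^{-1}$ and proved a weak error bound of $\tilde O(\eta^{1/4})$. Gu et al. (2024, Theorem 3.1) added the QSR scaling $H=(\alpha/\eta)^2$, with error $O(\alpha^2)$ when $\alpha=\Omega(\eta^\gamma)$ for all $\gamma>0$. To our knowledge, these are still the best published bounds for Local SGD on this time scale.

That theorem leaves three gaps. First, its SDE does not contain $\alpha$, so the effect of the hyperparameter that is tuned in QSR is hidden in the error term. Second, QSR is designed for a decaying learning rate, but the theorem covers only a constant one. Third, the number of workers and the time horizon are fixed.

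**Our Contributions.**

1. We give an explicit corrected Slow SDE and prove that its weak error is $O(\eta+\alpha^4)$, where $\alpha^2=H\eta^2$ (Theorem 3.1). In the regime of Gu et al. (2024), this squares the error. For every $H\le\eta^{-3/2}$, the error is $O(\eta)$.
2. The theorem allows varying learning rates and periods, with a constant independent of $K$. It therefore covers QSR under cosine, linear and step decay. It also implies all three parts of the earlier theorem (Corollary 3.1).
3. We prove a matching lower bound $\Omega(\eta+\alpha^4)$ for all time-homogeneous SDEs with uniformly smooth coefficients, even if they depend on $\eta$ and $H$ (Theorem 3.2).
4. For nondegenerate noise, we extend the horizon to $\eta^{-2}\exp(c/(\eta+\alpha^2))$ steps (Theorem 3.3).

## 2 Our Method: Averaging over Virtual Workers

We first describe the algorithm, and then the ingredients of the new SDE.

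**Local SGD with General Schedules.** Let $\mathcal L(\theta)=\mathbb E_\xi\ell(\theta;\xi)$ on $\mathbb R^d$, and let $\Sigma(\theta)=\mathrm{Cov}_\xi[\nabla\ell(\theta;\xi)]$. At step $t=0,\dots,N-1$, worker $k$ updates
$$\theta_{k,t+1}=\theta_{k,t}-\eta_tg_{k,t},$$
where $g_{k,t}$ is the mean gradient over $B_{\rm loc}=B/K$ fresh i.i.d. samples. The workers start at a common point $\bar\theta^{(0)}$. At the steps $0=t_0<t_1<\dots<t_R=N$, they are all replaced by their average $\bar\theta^{(s)}$. Both schedules are deterministic, and $\eta_t>0$. Put
$$\eta=\max_t\eta_t,\qquad \rho_t=\sum_{i<t}\eta_i,\qquad \tau_t=\sum_{i<t}\eta_i^2,\qquad T_s=\tau_{t_s},\qquad h_s=T_{s+1}-T_s.$$
We call $\rho$ the fast time and $\tau$ the slow time. For constant $\eta$ and $H$, every round has slow length $h=H\eta^2=\alpha^2$.

**Virtual Workers.** Let $\Gamma$ be the manifold of minimizers and $\Phi$ the gradient flow projection onto it (Appendix B.1). A worker on its own has the Slow SDE $\mathrm dy=\sigma(y)\mathrm dW+v(y)\mathrm d\tau$, where
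$$S=\Sigma/B_{\rm loc},\qquad \sigma=\partial\Phi\,S^{1/2},\qquad v=\tfrac12\partial^2\Phi[S],\qquad a=\sigma\sigma^\top .$$
At slow time $\tau$ into a round, the projected workers have empirical covariance about $(1-\frac1K)\tau a$ on average. We represent this spread at the middle of the round by $2d$ deterministic points. Let $\omega_1,\dots,\omega_{2d}$ be the vectors $\pm\sqrt d\,e_i$. For $\zeta\in\Gamma$, in round $s$, define
$$\varepsilon^2=\tfrac12\big(1-\tfrac1K\big)h_s,\qquad y_j=\Phi\big(\zeta+\varepsilon\sigma(\zeta)\omega_j\big),\qquad \langle f\rangle=\frac1{2d}\sum_jf(y_j),\qquad \bar y=\frac1{2d}\sum_jy_j. \tag{1}$$

**Dealing with Short Rounds.** After an averaging, the workers need fast time of order one to spread out in the directions normal to $\Gamma$. To account for this, let $\Sigma_\parallel=\partial\Phi\,\Sigma\,\partial\Phi$ and define, on $\Gamma$,
$$\widehat\Sigma_r=\int_0^r\big(e^{-x\nabla^2\mathcal L}\,\Sigma\,e^{-x\nabla^2\mathcal L}-\Sigma_\parallel\big)\mathrm dx,\qquad \widehat\Psi_s=\frac1{h_s}\sum_{t_s\le t<t_{s+1}}\eta_t^2\,\widehat\Sigma_{r_t}.$$
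Here $r_t=\rho_{t_{s+1}}-\rho_t$ is the fast time left in the round. The matrix $\widehat\Sigma_\infty$ is the one called $\widehat\Sigma_\Diamond$ by Gu et al. (2024).

## 3 Theoretical Guarantees for the Corrected Slow SDE

**Setup.** We use the assumptions of Gu et al. (2024), restated as Assumptions B.1 and B.2. We fix $\bar\theta^{(0)}$ with $\Phi(\bar\theta^{(0)})\in\Gamma$, and every SDE starts at $\Phi(\bar\theta^{(0)})$. The operator
$$P_\zeta(A\,\mathrm dW+b\,\mathrm d\tau)=\partial\Phi(\zeta)A\,\mathrm dW+\big(\partial\Phi(\zeta)b+\tfrac12\partial^2\Phi(\zeta)[AA^\top]\big)\mathrm d\tau$$
keeps an SDE with tangential noise on $\Gamma$. For a test function $g$, write $\|g\|=\|g\|_{C^4(\Gamma)}+|g(\theta_{\rm null})|$, where $\theta_{\rm null}$ is the value of $\Phi$ outside the basin of $\Gamma$.

**Definition 3.1** (Slow SDEs of Li et al., 2022, and Gu et al., 2023, 2024)**.**
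$$\mathrm d\zeta=P_\zeta\Big(\tfrac1{\sqrt B}\Sigma_\parallel^{1/2}\mathrm dW-\tfrac1{2B}\nabla^3\mathcal L\big[\widehat\Sigma_\infty+(K-1)\widehat\Psi\big]\mathrm d\tau\Big).\tag{2}$$
Here $\widehat\Psi=0$ for SGD, $\widehat\Psi=\frac1\beta\int_0^\beta\widehat\Sigma_r\,\mathrm dr$ for $H=\beta/\eta$, and $\widehat\Psi=\widehat\Sigma_\infty$ for QSR.

**Definition 3.2** (Corrected Slow SDE)**.** Let $W^1,\dots,W^{2d}$ be independent Wiener processes in $\mathbb R^d$. For $\tau\in[T_s,T_{s+1})$, with the notation (1),
$$\begin{aligned}\mathrm d\zeta=P_\zeta\Big(&\underbrace{\tfrac1{\sqrt{2dK}}\textstyle\sum_j\partial\Phi(\zeta)\,\partial\Phi(\bar y)\,\sigma(y_j)\,\mathrm dW^j}_{\text{(a) averaged diffusion}}+\underbrace{\big(\partial\Phi(\bar y)\langle v\rangle+\tfrac1{2K}\partial^2\Phi(\bar y)[\langle a\rangle]\big)\mathrm d\tau}_{\text{(b) averaged drift}}\\&+\underbrace{\tfrac{K-1}{2B}\nabla^3\mathcal L(\zeta)\big[\widehat\Sigma_\infty(\zeta)-\widehat\Psi_s(\zeta)\big]\mathrm d\tau}_{\text{(c) short-round term}}\Big).\end{aligned}\tag{3}$$

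Setting $\varepsilon=0$ and dropping (c) gives, in law, the QSR case of (2). Term (c) adapts the drift of Gu et al. (2023) to general schedules. The averaging in (a) and (b) is new.

**Theorem 3.1** (Second-Order Weak Approximation)**.** *Let $T>0$. There are constants $c_0,C>0$ such that the following holds. Suppose that $\eta\le c_0$, $\max_sh_s\le c_0$, $\tau_N\le T$ and $KN\le e^{c_0/\eta}$. Then, for every $C^4$ function $g$, the solution of (3) satisfies*
$$\max_{0\le s\le R}\big|\mathbb E\,g(\Phi(\bar\theta^{(s)}))-\mathbb E\,g(\zeta(T_s))\big|\le C\|g\|\Big(\eta+\sum_{s<R}h_s^3\Big).$$
*The constants do not depend on $K$, $B_{\rm loc}$ or the schedules. In particular, for constant $\eta$ and $H=(\alpha/\eta)^2$, the error is $O(\eta+\alpha^4)$.*

**Corollary 3.1.** *In the setting of Theorem 3.1, the following hold.*

1. *Let $\eta_t$ be nonincreasing, and let round $s$ have $\max\{H_{\rm base},\lfloor(\alpha/\eta_{t_s})^2\rfloor\}$ steps, with $H_{\rm base}\le\eta^{-3/2}$ and the last round truncated. Then (3) has weak error $O(\eta+\alpha^4)$.*
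2. *The three bounds in Theorem 3.1 of Gu et al. (2024) hold for (2). For the bound $O(\alpha^2)$, it suffices that $\alpha\ge\eta^{1/4}$.*

Next we show that no further correction helps. Let $\Gamma$ be a closed curve with arclength $x$. Call an SDE $\mathrm dx=\mu(x)\mathrm d\tau+\varsigma(x)\cdot\mathrm dW$ on $\Gamma$ *$M$-regular* if its coefficients are smooth and $\|\mu\|_{C^8}+\|\varsigma\|_{C^8}\le M$. The coefficients may depend on $\eta$ and $H$ in any way. For constant $\eta$ and $H$, both (2) and (3) are $M$-regular with $M$ independent of $\eta$ and $H$. Define
$$\mathrm{Err}=\sup\Big\{\big|\mathbb E\,g(\Phi(\bar\theta^{(s)}))-\mathbb E\,g(\zeta(s\alpha^2))\big|:\ \bar\theta^{(0)}\in\Gamma,\ s\alpha^2\le T,\ \|g\|\le1\Big\}.$$

**Theorem 3.2** (Optimality)**.** *There is a problem on $\mathbb R^2$ satisfying Assumptions B.1 and B.2, with $\Gamma$ a closed curve and $B_{\rm loc}=1$, for which the following holds. Given $K\ge2$ and $T,M>0$, there is $c>0$ such that, whenever $\alpha^2=H\eta^2\le c$, every $M$-regular SDE has*
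$$\mathrm{Err}\ge c(\eta+\alpha^4).$$
*If also $H\ge4$, each of the uncorrected SDEs (2) has $\mathrm{Err}\ge c\alpha^2$.*

**Theorem 3.3** (Exponentially Long Horizons)**.** *Fix $K$ and $B$. Suppose that $\Gamma$ is connected and that $\Sigma_\parallel$ is positive definite on every tangent space. There are $c_0,C>0$ such that, for constant $\eta\le c_0$ and $\alpha^2=H\eta^2\le c_0$, the solution of (3) satisfies*
$$\big|\mathbb E\,g(\Phi(\bar\theta^{(s)}))-\mathbb E\,g(\zeta(s\alpha^2))\big|\le C\|g\|(\eta+\alpha^4)\qquad\text{whenever } s\alpha^2\le e^{c_0/(\eta+\alpha^2)}.$$

The proofs are in Appendix B.

**Interpretation of the Corrected SDE.** Suppose that $\Gamma$ is locally flat. Then $\bar y=\zeta$, term (b) is $\langle v\rangle$, and the covariance is $\langle a\rangle/K$. So the single-worker coefficients are smoothed over a radius of order $\alpha$. For instance, let $a$ be constant and let $v=-\nabla\mathcal R$ for a sharpness measure $\mathcal R$ on $\Gamma$. Then (b) equals
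$$-\nabla\Big(\mathcal R+\tfrac{\alpha^2}4\big(1-\tfrac1K\big)\operatorname{tr}(a\nabla^2\mathcal R)\Big)+O(\alpha^4).$$
In this case the growth coefficient penalizes the curvature of the sharpness itself, which (2) does not detect.

**Comparison of Different Scalings.** For a given learning rate schedule and $R$ rounds, convexity gives $\sum_sh_s^3\ge\tau_N^3/R^2$. Equality holds exactly when all rounds have the same value of $\sum\eta_t^2$. For a slowly varying learning rate, this says that $H\propto\eta_t^{-2}$. Thus the exponent 2 minimizes the bound of Theorem 3.1 at a fixed communication budget. This is a statement about the approximation bound, not about test accuracy.

## 4 An Exactly Solvable Example

This example shows where each error term comes from. It is also the problem used in Theorem 3.2.

**Setup.** Let $\Gamma\subset\mathbb R^2$ be a smooth simple closed curve that meets the strip $-1\le\theta_1\le6$ exactly in the two segments $\theta_2=\pm1$. Let $\mathcal L$ be smooth, equal to $\frac12\mathrm{dist}(\theta,\Gamma)^2$ near $\Gamma$, and constant outside a bounded set. Let $\nu\ge0$ be smooth and supported in $[0,5]$, with $\nu(x)=x$ on $[1,4]$. Let $\xi$ equal $2$ with probability $\frac15$ and $-\frac12$ otherwise, so that its first three moments are $0,1,\frac32$. Set $B_{\rm loc}=1$ and
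$$\ell(\theta;\xi)=\mathcal L(\theta)-\xi\int_0^{\theta_1}\nu(x)\,\mathrm dx .$$
Then $\Sigma^{1/2}=\nu(\theta_1)e_1e_1^\top$, and both assumptions hold.

On either segment, a local step is $x\mapsto x+\eta\xi\nu(x)$, where $x=\theta_1$. For small $\eta$ this map is increasing and preserves $[0,5]$. All other points of $\Gamma$ are fixed. Hence Local SGD started on $\Gamma$ stays on $\Gamma$.

**Moments of One Round.** While the workers remain in $[1,4]$, a round multiplies $x$ by the mean of $K$ independent copies of $\prod_{t<H}(1+\eta\xi_t)$. Let $m_n$ be the $n$-th moment of this mean, and put
$$p=(1+\eta^2)^H-1,\qquad p'=(1+3\eta^2+\tfrac32\eta^3)^H-(1+\eta^2)^{3H}.$$
Expanding the powers of the mean gives
$$m_1=1,\qquad m_2=1+\frac pK,\qquad m_3=m_2^3+\frac{K-1}{K^3}p^3+\frac{p'}{K^2}.$$
With $h=H\eta^2$ small, we have $p\ge h$ and $p=h+\frac12h(h-\eta^2)+O(h^3)$. Also $p'\ge H(\frac32\eta^3-3\eta^4-\eta^6)\ge\eta h$. Therefore, for fixed $K\ge2$,
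$$\frac{\log m_2}h=\frac1K+\frac{(1-\frac1K)h-\eta^2}{2K}+O(h^2),\qquad \frac{\log m_3-3\log m_2}{h}\ge c(\eta+h^2).\tag{4}$$

In this region, (2) has variance coefficient $x^2/K$, while (3) has $(1+\varepsilon^2)x^2/K$. The latter captures the term of order $h$ in the first formula. The left side of the second formula vanishes for every driftless geometric Brownian motion. Appendix B.4 turns this observation into a bound for all regular SDEs.

## 5 Discussions and Future Directions

For constant schedules, Theorems 3.1 and 3.2 identify $\eta+\alpha^4$ as the best worst-case accuracy of a regular diffusion model of Local SGD on $\Gamma$. In the example, the first term comes from the skewness of the gradient noise, and the second from skewness created by averaging.

The lower bound does not cover models with jumps, extra state variables, or coefficients that depend on time or become rough as $\eta\to0$. Like the earlier theory, our results concern SGD as the local optimizer, with all workers sampling from one distribution. Local AdamW, which Gu et al. (2024) use in their experiments, is not covered.

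## A Additional Related Works

**SDE models of optimizers.** Slow SDEs have also been derived for momentum (Wang et al., 2023) and for Adam (Li et al., 2025; Zhang et al., 2026). These are leading-order descriptions without local steps. For the conventional SDE model of SGD, Fontaine et al. (2021) allow decaying learning rates, and Feng et al. (2019) give bounds uniform in time near a strongly convex minimum. Zhu et al. (2023) observed that disagreement among workers smooths the loss in decentralized SGD. Our correction is an analogous effect on the coefficients of the Slow SDE.

**Modified equations.** Correcting an SDE so that it fits a discrete scheme to higher weak order goes back to Shardlow (2006). He obtained second order for the Euler scheme with additive noise, and described obstructions for multiplicative noise and for higher orders. Zygalakis (2011) treated further schemes. Debussche and Faou (2012) expand the logarithm of the transition operator, and we borrow this device for the lower bound.

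**Proof techniques.** We use backward equations as in Talay and Tubaro (1990) and perturbed test functions as in Kushner (1984). Removing the fast drift with $\Phi$ is due to Katzenberger (1991). The smoothness of limit maps such as $\Phi$ was studied by Falconer (1983).

## B Supplementary Materials for Section 3

### B.1 Missing Definitions and Assumptions

For a map $F$ and a matrix $A$, let $\partial^2F[A]=\sum_{i,j}A_{ij}\partial_i\partial_jF$, and let $\nabla^3\mathcal L[A]=\partial^2(\nabla\mathcal L)[A]$. We write $\operatorname{av}_k$ for $\frac1K\sum_k$, and $E^\delta$ for the closed $\delta$-neighborhood of a set $E$.

**Assumption B.1.** $\mathcal L$ and $\Sigma^{1/2}$ are $C^\infty$, and $|\nabla\ell(\theta;\xi)|$ is uniformly bounded.

**Assumption B.2.** $\Gamma$ is a compact $C^\infty$ submanifold of dimension $d-m$, on which $\nabla^2\mathcal L$ has rank $m$. It is the set of minimizers of $\mathcal L$ in some open neighborhood of $\Gamma$.

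**Definition B.1.** Let $\varphi_r$ be the time-$r$ map of $\dot x=-\nabla\mathcal L(x)$. The basin $\mathcal U$ is the set of points whose orbit converges to a point of $\Gamma$. On $\mathcal U$, $\Phi=\varphi_\infty$ is that limit. Elsewhere $\Phi=\theta_{\rm null}$, a fixed point outside $\Gamma$.

We use the following standard consequence of the moment bounds for derivatives of stochastic flows (Kunita, 1990).

**Preliminary Lemma B.1.** *Suppose the coefficients of an SDE are piecewise constant in time and bounded in $C^{n+1}$. Then its transition operator over a time interval of length $\tau$ has norm at most $Ce^{C\tau}$ on $C^n_b$. The constant depends only on $n$, the dimensions and the coefficient bound.*

### B.2 Proof for Theorem 3.1

Constants $c,C$ and those in $O(\cdot)$ depend only on the problem and on $\bar\theta^{(0)}$. They do not depend on $K$, $B_{\rm loc}$, the schedules or, until the last step, $T$. We take $\eta$ and all $h_s$ small. By approximation, we may assume that $g$ is smooth.

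**Proof outline.** We follow the point of $\Gamma$ that would be reached if the noise were switched off: the workers flow to the end of the round, are averaged, and are projected. This point does not jump at an averaging. Its drift and covariance differ from those of (3) by a main part and a transient part. The mean of the main part is linear in time and vanishes at mid-round, so it cancels over the round (Lemmas B.4 and B.5). The total of the transient part vanishes on $\Gamma$, and a corrector of size $O(\eta)$ absorbs it (Lemma B.6).

**Lemma B.1.** *$\mathcal U$ is open and $\Phi$ is smooth on it. On each compact subset of $\mathcal U$ and for each $n$, $\|\varphi_r-\Phi\|_{C^n}\le Ce^{-cr}$.*

*Proof.* Near $\Gamma$, Assumption B.2 gives $\mathcal L-\mathcal L|_\Gamma\asymp\mathrm{dist}(\cdot,\Gamma)^2\asymp|\nabla\mathcal L|^2$. So a small sublevel neighborhood of $\Gamma$ is forward invariant, and these quantities decay exponentially in it. Hence $\mathcal U$ is open, and a compact subset of $\mathcal U$ enters this neighborhood in bounded time.

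Along orbits from such a subset, $|\nabla\mathcal L(\varphi_r)|\le Ce^{-cr}$ and $\nabla^2\mathcal L(\varphi_r)\succeq-Ce^{-cr}I$. The forward propagators of the linearized flow are therefore uniformly bounded. Each $\partial^n\varphi_r$ solves the linearized equation with a forcing that is polynomial in lower derivatives. By induction, it grows at most polynomially in $r$.

Thus $\partial_r\varphi_r=-\nabla\mathcal L\circ\varphi_r$ is exponentially small in $C^0$ and polynomially bounded in $C^{2n}$. The interpolation inequality $\|f\|_{C^n}^2\le C\|f\|_{C^0}\|f\|_{C^{2n}}$ on balls makes it exponentially small in $C^n$. Integrating in $r$ finishes the proof. ∎

**Identities on $\Gamma$.** At $y\in\Gamma$ we have $\partial\varphi_r=e^{-r\nabla^2\mathcal L}$, so $\Pi=\partial\Phi(y)$ is the orthogonal projector onto the tangent space. Differentiating $\Phi\circ\Phi=\Phi$ at a point $x$ with $\Phi(x)=y$ gives
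$$\Pi\,\partial\Phi(x)=\partial\Phi(x),\qquad \Pi\,\partial^2\Phi(x)[A]+\partial^2\Phi(y)\big[\partial\Phi(x)A\,\partial\Phi(x)^\top\big]=\partial^2\Phi(x)[A].\tag{5}$$
In particular, $\Pi\,\partial^2\Phi(y)[a(y)]=0$.

Put $b_r=\frac12\Pi\,\partial^2\varphi_r[S]$ on $\Gamma$, for $r\in[0,\infty]$. Then
$$b_r=-\tfrac1{2B_{\rm loc}}\Pi\,\nabla^3\mathcal L[\widehat\Sigma_r],\qquad b_r+\tfrac12\partial^2\Phi\big[\partial\varphi_r\,S\,\partial\varphi_r\big]=v.\tag{6}$$
For the first identity, apply $\Pi$ to
$$\partial_r\,\partial^2\varphi_r[S]=-\nabla^2\mathcal L\,\partial^2\varphi_r[S]-\nabla^3\mathcal L[\partial\varphi_rS\,\partial\varphi_r].$$
Then use $\Pi\nabla^2\mathcal L=0$ and $\Pi\nabla^3\mathcal L[\Sigma_\parallel]=0$, which follows by differentiating $\nabla\mathcal L\circ\Phi=0$ twice. The second identity is the second derivative of $\Phi\circ\varphi_r=\Phi$.

By (6), term (c) of (3) contributes the drift
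$$\tilde b_s=\big(1-\tfrac1K\big)\frac1{h_s}\sum_{t_s\le t<t_{s+1}}\eta_t^2\,(b_{r_t}-b_\infty).\tag{7}$$

**Confinement.** Fix $\delta>0$ with $\Gamma^\delta\subset\mathcal U$. Let $\mathcal O$ be the union of the forward orbits from $\Gamma^\delta\cup\{\bar\theta^{(0)}\}$, which is compact. By taking forward orbits of compact neighborhoods, choose compact forward invariant sets $D_0,D\subset\mathcal U$ with $\mathcal O\subset\operatorname{int}D_0$ and $D_0\subset\operatorname{int}D$. Let $\mathcal E$ be the event that all local and averaged iterates lie in $D_0$.

**Lemma B.2.** $\mathbb P(\mathcal E^c)\le CKN^2e^{-c/\eta}+2\sum_se^{-c/h_s}$.

*Proof.* Choose $\delta_1\le\delta/2$ such that $\mathcal O^{\delta_1}\subset D_0$ and $|x-\Phi(x)|\le\delta/2$ on $\Gamma^{2\delta_1}$. Choose $\beta_0\ge1$ such that $|\varphi_r-\Phi|\le\delta_1$ on $\mathcal O$ for $r\ge\beta_0$.

Let $z_{k,j}=g_{k,j}-\nabla\mathcal L(\theta_{k,j})$, and let $\delta_2$ be a small constant. Let $\mathcal E_1$ be the event that $|\sum_{i\le j<t}\eta_jz_{k,j}|\le\delta_2$ for all $k$ and all $i<t$ with $\rho_t-\rho_i\le3\beta_0$. Such a window has $\sum\eta_j^2\le3\beta_0\eta$. So Azuma's inequality gives $\mathbb P(\mathcal E_1^c)\le CKN^2e^{-c/\eta}$.

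On $\mathcal E_1$, the following hold for $x\in\mathcal O$ and $0\le\rho_t-\rho_i\le3\beta_0$.

- (i) If all workers are at $x$ at step $i$, then at step $t$ they are all within $\delta_1$ of $\varphi_{\rho_t-\rho_i}(x)$, before and after any averaging.
- (ii) If one worker is at $x$ at step $i$, the same holds for that worker until the next averaging.

Indeed, the iterate equals $x-\sum_j\eta_jG_j$ plus a noise term, where each $G_j$ is a convex combination of the gradients $\nabla\mathcal L(\theta_{k,j})$ of the workers concerned. Splitting at the last averaging bounds the noise term by $2\delta_2$. All these points lie in a fixed bounded set, where $\nabla\mathcal L$ is Lipschitz. Gronwall's inequality bounds the largest deviation from the flow by $C(\delta_2+\eta)\le\delta_1$.

Next, let $M_{s,k}$ be the sum over round $s$ of $(\Phi(\theta_{k,t+1})-\Phi(\theta_{k,t}))\mathbf 1\{\theta_{k,t}\in D_0\}$, taken before averaging. The summands are $O(\eta_t)$. Their conditional means are $O(\eta_t^2)$, because $\partial\Phi\,\nabla\mathcal L=0$. Azuma's inequality gives $\mathbb E\exp(c|M_{s,k}|^2/h_s)\le2$, and by Jensen's inequality the same bound holds for $\operatorname{av}_k|M_{s,k}|$. So the event $\mathcal E_2$ that $\operatorname{av}_k|M_{s,k}|\le\delta/2$ for all $s$ fails with probability at most $2\sum_se^{-c/h_s}$.

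We show that $\mathcal E_1\cap\mathcal E_2\subset\mathcal E$. Call $t_s$ an *anchor* if $\bar\theta^{(s)}\in\mathcal O$. Step $0$ is an anchor. Let $i$ be an anchor. By (i), the iterates stay in $D_0$ while $\rho_t-\rho_i\le3\beta_0$, and they lie in the ball of radius $2\delta_1$ around one point of $\Gamma$ when $\rho_t-\rho_i\in[\beta_0,3\beta_0]$.

Unless the run ends first, let $i'$ be the first step with $\rho_{i'}-\rho_i\ge\beta_0$, and let $t_{s+1}$ be the first synchronization at or after $i'$. If $\rho_{t_{s+1}}-\rho_i\le3\beta_0$, then $t_{s+1}$ is an anchor.

Otherwise, each worker stays in $\Gamma^{2\delta_1}$ from $i'$ to $t_{s+1}$. This follows by induction on $t$: when $\rho_t-\rho_i>3\beta_0$, apply (ii) from a step $t'\ge i'$ with $\rho_t-\rho_{t'}\in[\beta_0,2\beta_0]$. Consequently,
$$|\bar\theta^{(s+1)}-\Phi(\bar\theta^{(s)})|\le\operatorname{av}_k|\theta_{k,t_{s+1}}-\Phi(\theta_{k,t_{s+1}})|+\operatorname{av}_k|M_{s,k}|\le\delta .$$
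So $t_{s+1}$ is again an anchor, and no iterate has left $D_0$. Induction over the anchors finishes the proof. ∎

**Localization.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in $\operatorname{int}D$ and equal to $1$ near $D_0$. We extend every function $f$ on $\Gamma$ to $\mathbb R^d$ as $\chi\cdot(f\circ\Phi)$, keeping its name, and we put $\hat\Phi=\chi\Phi$. Replace the local step by
$$\theta_{k,t+1}=\varphi_{\eta_t}(\theta_{k,t})+\chi(\theta_{k,t})\big(\theta_{k,t}-\eta_tg_{k,t}-\varphi_{\eta_t}(\theta_{k,t})\big).\tag{8}$$
This step preserves $D$ for small $\eta$, and on $\mathcal E$ it produces the original iterates.

Lemmas B.3–B.5 concern a single round $s$ of (8), started from $\Theta_0=(\theta,\dots,\theta)$ with $\theta\in D_0$. In them, $t$, $\rho_t$ and $\tau_t$ are counted from the start of the round. We write $h=h_s$, $\Theta_t=(\theta_{k,t})_k$, $y=\Phi(\theta)$ and $\mathbf y=(y,\dots,y)$. Comparison with an integral gives
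$$\sum_{i<t}\eta_i^2\big(e^{-c\rho_i}+e^{-c(\rho_t-\rho_{i+1})}\big)\le C\min\{h,\eta\}.\tag{9}$$

To make the constants independent of $K$, we give $(\mathbb R^d)^K$ the norm $\max_k|\theta_k|$. Let $\|F\|_n$ be the supremum over $D^K$ of the operator norms of the derivatives of $F$ of orders $0,\dots,n$. The maps $\varphi_r$ and $\Phi$ act on each worker separately. Let $\omega^{(1)},\dots,\omega^{(K)}$ be independent and uniform on $\{\omega_j\}$, and define
$$X=\big(\chi S^{1/2}(\theta_k)\,\omega^{(k)}\big)_k,\qquad X_0=\big(-\tfrac12\chi\nabla^2\mathcal L\,\nabla\mathcal L(\theta_k)\big)_k,\qquad \mathcal GF=\partial F\,X_0+\tfrac12\mathbb E_\omega\,\partial^2F[X,X].$$
In the maximum norm, the derivatives of $X$, $X_0$, $\varphi_r$ and the averaging map are bounded independently of $K$. So the chain rule and Lemma B.1 give
$$\|F\circ\varphi_r\|_n\le C\|F\|_n,\qquad\|F\circ\varphi_r-F\circ\Phi\|_n\le Ce^{-cr}\|F\|_{n+1},\qquad\|\mathcal GF\|_n\le C\|F\|_{n+2}.\tag{10}$$

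By (8), in the same norm,
$$\Theta_{t+1}=\varphi_{\eta_t}(\Theta_t)-\eta_t\big(\chi(\theta_{k,t})z_{k,t}\big)_k+\eta_t^2X_0(\Theta_t)+O(\eta_t^3).$$
The noise vector here is bounded and centered, and it has the same covariance as $X$. Taylor's formula gives
$$\mathbb E[F(\Theta_{t+1})\mid\Theta_t]-F(\varphi_{\eta_t}\Theta_t)=\eta_t^2\,\mathcal GF(\Theta_t)+O(\eta_t^3\|F\|_3),\tag{11}$$
and it also bounds the left side by $C\eta_t^2\|F\|_2$.

**Lemma B.3.** *For smooth $F$, every step $t$ up to the end of the round, and $r\in[0,\infty]$,*
$$\mathbb EF(\Theta_t)=F(\varphi_{\rho_t}\Theta_0)+O\Big(\sum_{i<t}\eta_i^2\|F\circ\varphi_{\rho_t-\rho_{i+1}}\|_2\Big),\tag{12}$$
$$\mathbb EF(\Theta_t)=F(\varphi_{\rho_t}\Theta_0)+\tau_t\,\mathcal G(F\circ\Phi)(\mathbf y)+O\big((h^2+\eta)\|F\|_4\big),\tag{13}$$
$$\mathbb E|\varphi_r(\theta_{k,t})-\varphi_{r+\rho_t}(\theta)|^4\le Ch^2.\tag{14}$$

*Proof.* With $F_i=F\circ\varphi_{\rho_t-\rho_{i+1}}$, we have
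$$F(\Theta_t)-F(\varphi_{\rho_t}\Theta_0)=\sum_{i<t}\big(F_i(\Theta_{i+1})-F_i(\varphi_{\eta_i}\Theta_i)\big).$$
Taking expectations gives (12).

By (11), the expectation also equals $\sum_i\eta_i^2\,\mathbb E\,\mathcal GF_i(\Theta_i)+O(\eta h\|F\|_3)$. Applying (12) to $\mathcal GF_i$ and then using (10), we get
$$\mathbb E\,\mathcal GF_i(\Theta_i)=\mathcal G(F\circ\Phi)(\mathbf y)+O\big((h+e^{-c\rho_i}+e^{-c(\rho_t-\rho_{i+1})})\|F\|_4\big).$$
Summing with (9) gives (13).

For (14), take $F(\Theta)=\varphi_r(\theta_k)$. The summands above are then $O(\eta_i)$, with conditional means $O(\eta_i^2)$, and Burkholder's inequality applies. ∎

**Coefficient pairs.** We describe a process by its pair (drift, covariance). Define
$$Z_r(\Theta)=\hat\Phi\big(\operatorname{av}_k\varphi_r(\theta_k)\big),\qquad \mathbf c_r=\big(\mathcal GZ_r,\ \mathbb E_\omega[(\partial Z_rX)(\partial Z_rX)^\top]\big).$$
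By Lemma B.1, both are bounded in each $\|\cdot\|_n$, are Lipschitz in $r$, and converge exponentially fast as $r\to\infty$. For $\zeta\in\Gamma$ and $\Pi=\partial\Phi(\zeta)$, also define
$$J(\zeta)=(\zeta,v(\zeta),a(\zeta)),\qquad \mathcal P_\zeta(\mu,A)=\big(\Pi\mu+\tfrac12\partial^2\Phi(\zeta)[\Pi A\Pi],\ \Pi A\Pi\big),$$
$$\Xi(x,\mu,A)=\Big(\partial\hat\Phi(x)\mu+\tfrac1{2K}\partial^2\hat\Phi(x)[A],\ \tfrac1K\partial\hat\Phi(x)A\,\partial\hat\Phi(x)^\top\Big).$$
The pair of the SDE (3) is
$$\tilde c=c^\varepsilon+(\tilde b_s,0),\qquad\text{where } c^\varepsilon(\zeta)=\mathcal P_\zeta\,\Xi(\langle J\rangle).$$
By (5), $\mathcal P_{\Phi(x)}$ fixes $\Xi(x,\mu,A)$ for $x$ near $\Gamma$. In particular, $c^0=\Xi\circ J$ on $\Gamma$.

On $\Gamma^K$ we have $\chi=1$ and $X_0=0$, and the chain rule gives
$$\mathbf c_\infty(\Phi\Theta)=\Xi\big(\operatorname{av}_kJ(\Phi\theta_k)\big),\qquad \mathbf c_r(\mathbf y)-\mathbf c_\infty(\mathbf y)=\big((1-\tfrac1K)(b_r-b_\infty)(y),\,0\big).\tag{15}$$
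For the second identity, note that the covariance in $\mathbf c_r(\mathbf y)$ is $a/K$. The drift is $b_r+\frac1{2K}\partial^2\Phi[\partial\varphi_rS\,\partial\varphi_r]$, which equals $b_r+(v-b_r)/K$ by (6).

Put $e_\infty=\mathbf c_\infty-c^\varepsilon\circ Z_\infty$ and $\bar e=e_\infty\circ\Phi$. The next lemma explains the choice of virtual workers: a single quantity $q$ governs both the initial value of the mismatch $\bar e$ and its rate of growth.

**Lemma B.4.** *There is a bounded function $q$ on $\Gamma$ such that*
$$\bar e(\mathbf y)=-\varepsilon^2q(y)+O(h^2),\qquad\partial\bar e(\mathbf y)=O(h),\qquad\mathcal G\bar e(\mathbf y)=\big(1-\tfrac1K\big)q(y)+O(h).$$
*Moreover, $|\bar e(\Theta)|\le C\big(h+\operatorname{av}_k|\Phi(\theta_k)-y|^2\big)$ on $D^K$.*

*Proof.* Let $\Lambda(x,\mu,A)=\Xi(x,\mu,A)-c^0(\hat\Phi(x))$ and $e^0(\Theta)=\Lambda(\operatorname{av}_kJ(\Phi\theta_k))$. By (15),
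$$\bar e=e^0-(c^\varepsilon-c^0)\circ Z_\infty.$$
The function $c^\varepsilon(\zeta)$ is smooth in $(\varepsilon,\zeta)$ and even in $\varepsilon$. So the last term is $O(h)$ in each $\|\cdot\|_n$.

Near $\Gamma$ we have $J=J\circ\Phi$ and $\Lambda\circ J=0$. Differentiating at $y$ gives
$$\partial\Lambda\,\partial J=0,\qquad\partial^2\Lambda[\partial J\,S\,\partial J^\top]=-\partial\Lambda\,\partial^2J[S],\qquad\partial^2J[S]=\partial^2J[a]+2\,\partial J\,v,$$
where the derivatives of $\Lambda$ are taken at $J(y)$. Define $q(y)=\frac12\partial\Lambda\,\partial^2J[a]$. These identities give
$$\mathcal Ge^0(\mathbf y)=\tfrac12\partial\Lambda\,\partial^2J[S]+\tfrac1{2K}\partial^2\Lambda[\partial J\,S\,\partial J^\top]=\big(1-\tfrac1K\big)q(y).$$

Put $\Delta^2=\operatorname{av}_k|\Phi\theta_k-y|^2$. Then
$$\operatorname{av}_kJ(\Phi\theta_k)=J(y)+\partial J\,(\operatorname{av}_k\Phi\theta_k-y)+O(\Delta^2).$$
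Since $\partial\Lambda\,\partial J=0$, we get $|e^0|\le C\Delta^2$. In particular, $e^0$ and $\partial e^0$ vanish at $\mathbf y$.

It remains to expand $c^\varepsilon(y)$. The $\omega_j$ are symmetric with identity covariance, so at $\zeta=y$,
$$\langle J\rangle=J(y)+\tfrac{\varepsilon^2}2\partial^2J[a]+O(\varepsilon^4).$$
The first component reads $\bar y=y+\frac{\varepsilon^2}2\partial^2\Phi[a]+O(\varepsilon^4)$. Since $\Pi\,\partial^2\Phi[a]=0$, it follows that $\Phi(\bar y)=y+O(\varepsilon^4)$. Replacing $\mathcal P_y$ by $\mathcal P_{\Phi(\bar y)}$ therefore gives
$$c^\varepsilon(y)=\Xi(\langle J\rangle)+O(\varepsilon^4)=c^0(y)+\Lambda(\langle J\rangle)+O(\varepsilon^4)=c^0(y)+\varepsilon^2q(y)+O(\varepsilon^4).\qquad∎$$

**Lemma B.5** (One round)**.** *There is a smooth pair-valued function $\mathfrak d_s$ on $D$, vanishing on $\Gamma$ and with $\|\mathfrak d_s\|_{C^3(D)}\le C\min\{h,\eta\}$, for which the following holds. Given a smooth $u^+$ on $\Gamma$, let $u(\tau,x)=\mathbb E[u^+(\zeta(h))\mid\zeta(\tau)=x]$ for the SDE of this round, and put $w=(\nabla u,\frac12\nabla^2u)$. Then the average $\bar\theta^+$ at the end of the round satisfies*
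$$\mathbb E\,u^+(\hat\Phi(\bar\theta^+))=u(0,y)+\mathfrak d_s(\theta)\cdot w(0,y)+O\big((h^3+\eta h)\|u^+\|_{C^4}\big).$$

*Proof.* Normalize $\|u^+\|_{C^4}=1$. By Preliminary Lemma B.1, $u$ is bounded in $C^4$. On $\Gamma$ it solves $\partial_\tau u=-\tilde c\cdot w$. Hence $w$ and $\partial_\tau u$ are bounded in $C^2$, and both are Lipschitz in $\tau$.

*Step 1: reduction to the mismatch.* Let $Y_t=Z_{r_t}(\Theta_t)$. This process starts at $y$ and ends at $\hat\Phi(\bar\theta^+)$. By (14) and Jensen's inequality, $\operatorname{av}_k\varphi_{r_t}(\theta_{k,t})$ is within $O(\sqrt h)$ of $\varphi_{r_0}(\theta)\in D_0$ in $L^4$. Together with (14) for $r=\infty$, this gives
$$\mathbb E|Y_t-y|^4+\mathbb P(Y_t\notin\Gamma)+\mathbb E\big(\operatorname{av}_k|\Phi(\theta_{k,t})-y|^2\big)^2\le Ch^2.\tag{16}$$

Since $Z_{r_{t+1}}\circ\varphi_{\eta_t}=Z_{r_t}$, the increment $Y_{t+1}-Y_t$ is $O(\eta_t)$. By (11) and the expansion preceding it, its conditional first and second moments form the pair $\eta_t^2\mathbf c_{r_t}(\Theta_t)+O(\eta_t^3)$. Expand $u(\tau_{t+1},Y_{t+1})-u(\tau_t,Y_t)$ by Taylor's formula, and use the backward equation on $\{Y_t\in\Gamma\}$. Summing over the round gives
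$$\mathbb E\,u^+(\hat\Phi(\bar\theta^+))-u(0,y)=\sum_t\eta_t^2\,\mathbb E\big[e_t(\Theta_t)\cdot w(\tau_t,Y_t)\big]+O(h^3+\eta h),\tag{17}$$
where $e_t=\mathbf c_{r_t}-\tilde c\circ Z_{r_t}$. We split $e_t=\bar e+f_t$.

*Step 2: the main part.* Write
$$w(\tau_t,Y_t)=w(0,y)+\partial w(0,y)(Y_t-y)+O(h+|Y_t-y|^2).$$
The product of the remainder with $\bar e(\Theta_t)$ has mean $O(h^2)$, by (16), the last bound of Lemma B.4 and the Cauchy–Schwarz inequality.

For the linear term, apply (13) to $F=\bar e\otimes(Z_{r_t}-y)$. This function vanishes at $\varphi_{\rho_t}\Theta_0$, and $F\circ\Phi=\bar e\otimes(Z_\infty-y)$. At $\mathbf y$, the second factor vanishes, while $\bar e$ and $\partial\bar e$ are $O(h)$. So $\mathcal G(F\circ\Phi)(\mathbf y)=O(h)$, and $\mathbb EF(\Theta_t)=O(h^2+\eta)$.

For the constant term, (13), Lemma B.4 and the value of $\varepsilon$ in (1) give
$$\mathbb E\,\bar e(\Theta_t)=\big(1-\tfrac1K\big)\big(\tau_t-\tfrac h2\big)q(y)+O(h^2+\eta).$$
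Now $\sum_t\eta_t^2(\tau_t-\frac h2)=-\frac12\sum_t\eta_t^4=O(\eta^2h)$. Hence $\bar e$ contributes $O(h^3+\eta h)$ to (17).

*Step 3: the transient part.* Let $\gamma_t=e^{-cr_t}+h^{-1}\sum_i\eta_i^2e^{-cr_i}$. By (9), $\sum_t\eta_t^2\gamma_t\le C\min\{h,\eta\}$. By (7) and Lemma B.1, $\|e_t-e_\infty\|_3\le C\gamma_t$. Since $f_t=(e_t-e_\infty)+(e_\infty-e_\infty\circ\Phi)$, the bounds (10) give
$$\|f_t\circ\varphi_r\|_3\le C(\gamma_t+e^{-cr}).\tag{18}$$

Apply (12) to $F=f_t\cdot w(\tau_t,Z_{r_t})$, and use (18) and (9). This gives
$$\mathbb E\big[f_t(\Theta_t)\cdot w(\tau_t,Y_t)\big]=f_t(\varphi_{\rho_t}\Theta_0)\cdot w(\tau_t,y)+O(\eta+h\gamma_t).$$
Replacing $w(\tau_t,y)$ by $w(0,y)$ costs $O(h(\gamma_t+e^{-c\rho_t}))$. With the weights $\eta_t^2$, all these errors sum to $O(\eta h)$. What remains is $\mathfrak d_s(\theta)\cdot w(0,y)$, where
$$\mathfrak d_s(\theta)=\sum_t\eta_t^2f_t(\varphi_{\rho_t}\theta,\dots,\varphi_{\rho_t}\theta).$$

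The bound on $\mathfrak d_s$ follows from (18) and (9). By (15), $f_t(\mathbf y)=\big((1-\frac1K)(b_{r_t}-b_\infty)-\tilde b_s,\,0\big)$ at every $y\in\Gamma$. So $\mathfrak d_s$ vanishes on $\Gamma$ by (7). ∎

We now return to the whole run and to the original algorithm. Let $u_s(x)=\mathbb E[g(\zeta(T_R))\mid\zeta(T_s)=x]$.

**Lemma B.6** (All rounds)**.** *Suppose that $\|g\|\le M$ and $\|u_s\|_{C^4}\le M_s:=Me^{-\lambda(T_R-T_s)}$ for all $s$, with $\lambda\in[0,1]$. Then*
$$\big|\mathbb E\,g(\Phi(\bar\theta^{(R)}))-\mathbb E\,g(\zeta(T_R))\big|\le CM\big(\eta+\mathbb P(\mathcal E^c)\big)+C\sum_s(h_s^3+\eta h_s)M_s.$$

*Proof.* Put $w_j=(\nabla u_j,\frac12\nabla^2u_j)$ and $\beta_{s,j}=\rho_{t_j}-\rho_{t_s}$. Define a corrector $U_s$ on $D$ and a test function $V_s$ on $\mathbb R^d$ by
$$U_s=\sum_{j=s}^{R-1}(\mathfrak d_j\circ\varphi_{\beta_{s,j}})\cdot(w_j\circ\Phi),\qquad V_s=u_s\circ\hat\Phi+\chi U_s .$$

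We have $\mathfrak d_j\circ\Phi=0$ and $h_j\le\eta\beta_{j,j+1}$. So (10), applied with a single worker, gives
$$\|\mathfrak d_j\circ\varphi_r\|_{C^2(D)}\le Ce^{-cr}\eta\min\{\beta_{j,j+1},1\}.$$
Also $M_j\le M_se^{\eta\beta_{s,j}}$ for $j\ge s$. For $\eta\le c/2$, comparison with $\int_0^\infty e^{-cx/2}\mathrm dx$ yields
$$\|U_s\|_{C^2(D)}\le C\eta M_s\sum_{j\ge s}e^{-c\beta_{s,j}/2}\min\{\beta_{j,j+1},1\}\le C\eta M_s.$$

Consider round $s$ of the localized process, started from $\theta\in D_0$. By (12), applied to $\chi U_{s+1}$ composed with the averaging map,
$$\mathbb E(\chi U_{s+1})(\bar\theta^+)=U_{s+1}(\varphi_{\beta_{s,s+1}}\theta)+O(\eta h_sM_s).$$
By definition, $U_s=\mathfrak d_s\cdot(w_s\circ\Phi)+U_{s+1}\circ\varphi_{\beta_{s,s+1}}$. Adding Lemma B.5 with $u^+=u_{s+1}$ therefore gives
$$\mathbb E\,V_{s+1}(\bar\theta^+)=V_s(\theta)+O\big((h_s^3+\eta h_s)M_s\big).$$

Sum this identity over the rounds, stopping at $R$ or at the first $s$ with $\bar\theta^{(s)}\notin D_0$. The initial value is $V_0(\bar\theta^{(0)})=\mathbb E\,g(\zeta(T_R))+O(\eta M)$. On $\mathcal E$, the stopped value equals $g(\Phi(\bar\theta^{(R)}))$ for the original algorithm. Off $\mathcal E$, both quantities are $O(M)$. ∎

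*Proof for Theorem 3.1.* By truncating the schedule, it suffices to treat $s=R$. The coefficients of (3) are bounded in each $C^n$, uniformly in $K$, $B_{\rm loc}$ and the round. By Preliminary Lemma B.1, Lemma B.6 applies with $\lambda=0$ and $M=Ce^{CT}\|g\|$. We have $\sum_s\eta h_s\le T\eta$. If $c_0$ is small, Lemma B.2 and $KN\le e^{c_0/\eta}$ give $\mathbb P(\mathcal E^c)\le C(\eta+\sum_sh_s^3)$. ∎

### B.3 Proof for Corollary 3.1

For part 1, monotonicity gives $h_s\le\max\{H_{\rm base}\eta^2,\alpha^2\}\le\max\{\sqrt\eta,\alpha^2\}$. Hence $\sum_sh_s^3\le T(\eta+\alpha^4)$.

For part 2, take $\eta$ and $H$ constant. By (6), $c^0$ is the pair of (2) in the QSR case. So the pairs of (2) and (3) differ by $O(h+\sup_\Gamma|\widehat\Psi_s-\widehat\Psi|)$. Apply Itô's formula to the backward solution of one SDE along the other. This bounds their weak distance by the same quantity.

For $H=1$ and for $H=\beta/\eta$, we have $h=O(\eta)$. Also $|\widehat\Psi_s-\widehat\Psi|=O(\eta)$, because $\widehat\Sigma_r$ is Lipschitz in $r$ and $\widehat\Sigma_0=0$. This implies the two bounds $\tilde O(\eta^{1/4})$. For QSR, (9) gives $|\widehat\Psi_s-\widehat\Sigma_\infty|=O(\eta/\alpha^2)$. The total error is then $O(\alpha^2+\eta/\alpha^2)$, which is $O(\alpha^2)$ for $\alpha\ge\eta^{1/4}$. ∎

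### B.4 Proof for Theorem 3.2

We use the problem of Section 4. Constants may now depend on $K$, $T$ and $M$. Let $h=H\eta^2$, and let $\mathsf Q$ be the Markov operator of one round on $\Gamma$. Let $\mathcal A=\mu\partial_x+\frac12|\varsigma|^2\partial_x^2$ be the generator of an $M$-regular SDE, and put $\mathsf P=e^{h\mathcal A}$. We write $(f,\psi)=\int_\Gamma f\psi\,\mathrm dx$.

*Step 1: two regularity bounds.* First, for each $n$,
$$\|(\mathsf Q-1)g\|_{C^n}\le C_nh\|g\|_{C^{n+2}}.\tag{19}$$
It suffices to check this on the two segments, since $\mathsf Qg=g$ where $\theta_1\notin[0,5]$. Let $\mathsf T$ be the operator of one local step of the $K$ workers. Taylor's formula and $\mathbb E\xi=0$ give $\|(\mathsf T-1)F\|_{C^n}\le C\eta^2\|F\|_{C^{n+2}}$.

Let $x_t^{(j)}$ be the $j$-th derivative of a worker's position with respect to its starting point. Its increment is $\eta\xi_t(\nu'(x_t)x_t^{(j)}+p_{j,t})$, where $p_{j,t}$ is a polynomial in lower derivatives with bounded coefficients. By induction on $j$, for even $l$,
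$$\mathbb E|x^{(j)}_{t+1}|^l\le(1+C\eta^2)\,\mathbb E|x^{(j)}_t|^l+C\eta^2.$$
So these moments are bounded for $t\le H$, and $\mathsf T^t$ is uniformly bounded on $C^n$. Now (19) follows from $\mathsf T^H-1=\sum_{t<H}\mathsf T^t(\mathsf T-1)$, applied to $g$ composed with the averaging map.

Second, for smooth $f$, continuous $\psi$ and $0\le i\le3$,
$$|(f,(\mathsf P-1)^i\psi)|\le Ch^i\|f\|_{C^6}\|\psi\|_\infty.\tag{20}$$
For smooth $\psi$, write $(\mathsf P-1)^i=\mathcal A^i(\int_0^he^{\tau\mathcal A}\mathrm d\tau)^i$ and integrate by parts. The general case follows by density.

*Step 2: from the weak error to the generator.* By definition, $\|(\mathsf Q^j-\mathsf P^j)g\|_\infty\le\mathrm{Err}\,\|g\|_{C^4}$ for $jh\le T$. Telescope over blocks of $\lfloor T/h\rfloor$ rounds, using Preliminary Lemma B.1 and the fact that $\mathsf Q$ is a contraction in the supremum norm. This gives, for all $j$,
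$$\|(\mathsf Q^j-\mathsf P^j)g\|_\infty\le Ce^{C_1jh}\,\mathrm{Err}\,\|g\|_{C^4}.$$

Put $z=e^{(C_1+1)h}$ and
$$\mathsf D=h(z-\mathsf Q)^{-1}-h(z-\mathsf P)^{-1}=h\sum_{j\ge0}z^{-j-1}(\mathsf Q^j-\mathsf P^j).$$
Then $\|\mathsf Dg\|_\infty\le C\,\mathrm{Err}\,\|g\|_{C^4}$. The resolvent identity reads $(z-\mathsf P)\mathsf D(z-\mathsf Q)=h(\mathsf Q-\mathsf P)$, and so
$$(\mathsf Q-1)^j-(\mathsf P-1)^j=\frac1h\sum_{i=0}^{j-1}(\mathsf P-1)^i(z-\mathsf P)\,\mathsf D\,(z-\mathsf Q)(\mathsf Q-1)^{j-1-i}.$$
Fix smooth $f$ and $g$. By (19), (20) and $z-1=O(h)$, for $j\le3$,
$$\big|\big(f,[(\mathsf Q-1)^j-(\mathsf P-1)^j]g\big)\big|\le Ch^j\,\mathrm{Err}.$$

Let $\mathrm{Log}(x)=\sum_{j=1}^3(-1)^{j+1}(x-1)^j/j$. Since $\mathcal A^4g$ is bounded, Taylor's formula in time gives $\mathrm{Log}(\mathsf P)g=h\mathcal Ag+O(h^4)$. We conclude that
$$(f,\mathcal Ag)=h^{-1}(f,\mathrm{Log}(\mathsf Q)g)+O(\mathrm{Err}+h^3).\tag{21}$$

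*Step 3: testing on monomials.* Let $f_0$ be a smooth probability density supported in $[2,3]\times\{1\}\subset\Gamma$. For $n=1,2,3$, take $g_n=\theta_1^n$ and $f_n=x^{-n}f_0$, where $x=\theta_1$ on this segment.

Start from $x\in[2,3]$. To leave $[1,4]$ within three rounds, some worker must move by $\frac13$ within one round. By Azuma's maximal inequality, this has probability $O(e^{-c/h})$. Outside that event, the process agrees with the multiplicative process of Section 4, whose sixth moments over three rounds are bounded. By the Cauchy–Schwarz inequality, $\mathsf Q^jg_n=m_n^jx^n+O(h^4)$ on the support of $f_0$ for $j\le3$.

Since $m_n=1+O(h)$, equation (21) becomes
$$I_n:=n\int\frac{f_0\,\mu}{x}\,\mathrm dx+\frac{n(n-1)}2\int\frac{f_0|\varsigma|^2}{x^2}\,\mathrm dx=\frac{\log m_n}h+O(\mathrm{Err}+h^3).$$
Whatever $\mu$ and $\varsigma$ are, $I_3-3I_2+3I_1=0$. With $m_1=1$ and (4), this gives $c(\eta+h^2)\le C(\mathrm{Err}+h^3)$. For small $h$, the first claim follows.

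In this example $\widehat\Sigma_r=0$. So all three SDEs (2) have generator $\frac{x^2}{2K}\partial_x^2$ on $[1,4]$, and $I_2=1/K$. If $H\ge4$ and $K\ge2$, then $(1-\frac1K)h-\eta^2\ge h/4$. The first formula in (4) now gives $\mathrm{Err}\ge ch$. ∎

### B.5 Proof for Theorem 3.3

Let $h=\alpha^2$. The covariance of (3) is $a/K+O(h)$. For small $h$, its generator $\mathcal A$ is therefore elliptic on the compact connected manifold $\Gamma$. The ellipticity constant and the coefficient bounds are independent of $\eta$ and $H$.

We use two standard facts about such operators, which follow from the parabolic Harnack inequality and the Schauder estimates (Lieberman, 1996). With $C$ depending only on $\Gamma$ and those bounds,
$$\max_\Gamma e^{\mathcal A}f\le C\min_\Gamma e^{2\mathcal A}f\quad\text{for }f\ge0,\qquad\qquad\|e^{\mathcal A}f\|_{C^4}\le C\|f\|_\infty\quad\text{for all } f.$$
The first is a Doeblin condition. It gives an invariant law $\pi$ and exponential convergence to it in the supremum norm. The second, together with Preliminary Lemma B.1 for $\tau\le1$, upgrades this to
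$$\|e^{\tau\mathcal A}(g-\pi(g))\|_{C^4}\le Ce^{-\lambda\tau}\|g\|$$
for some $\lambda\in(0,1]$ independent of $\eta$ and $H$.

Apply Lemma B.6 to $g-\pi(g)$ with $R=s$. Since $\sum_{j\ge0}he^{-\lambda jh}\le C$, the error is at most $C\|g\|(\eta+h^2+\mathbb P(\mathcal E^c))$. The condition on $s$ gives $N\le\eta^{-2}e^{c_0/\eta}$ and $R\le h^{-1}e^{c_0/h}$. For small $c_0$, Lemma B.2 then gives $\mathbb P(\mathcal E^c)\le C(\eta+h^2)$. ∎
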